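\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\vA}{{\mathbf A}}\newcommand{\vB}{{\mathbf B}}\newcommand{\vD}{{\mathbf D}}
\newcommand{\vE}{{\mathbf E}}\newcommand{\vG}{{\mathbf G}}\newcommand{\vH}{{\mathbf H}}
\newcommand{\vI}{{\mathbf I}}\newcommand{\vL}{{\mathbf L}}\newcommand{\vM}{{\mathbf M}}
\newcommand{\vN}{{\mathbf N}}\newcommand{\vO}{{\mathbf O}}\newcommand{\vP}{{\mathbf P}}
\newcommand{\vQ}{{\mathbf Q}}\newcommand{\vR}{{\mathbf R}}\newcommand{\vS}{{\mathbf S}}
\newcommand{\vT}{{\mathbf T}}\newcommand{\vU}{{\mathbf U}}\newcommand{\vV}{{\mathbf V}}
\newcommand{\vW}{{\mathbf W}}\newcommand{\vX}{{\mathbf X}}\newcommand{\vY}{{\mathbf Y}}
\newcommand{\vZ}{{\mathbf Z}}\newcommand{\vzero}{{\mathbf 0}}
\newcommand{\cF}{{\mathcal F}}\newcommand{\cG}{{\mathcal G}}\newcommand{\cI}{{\mathcal I}}
\newcommand{\cP}{{\mathcal P}}\newcommand{\cT}{{\mathcal T}}
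\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Fast robust PCA with adversarial errors]{Fast algorithms for robust principal component analysis of generic matrices of rank up to $\sqrt n$ under a constant fraction of adversarial errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65K10, 90C26; Secondary: 68W20}
\keywords{Robust principal component analysis, adversarial errors, rank upper bound, matrix multiplicative weights, sublinear time}

\begin{document}

\begin{abstract}
Robust principal component analysis (RPCA) recovers an $m\times n$ matrix of rank $r$ after a fraction $\alpha$ of each row and column has been corrupted. For adversarial errors, the existing fast algorithms are guaranteed to work only when $\alpha=O(1/r)$. We give algorithms of comparable or lower cost that do not have this restriction. Like the method of Sha, Shi and Yan, the first one uses an upper bound $p$ on the rank and shrinks a small factor in each iteration. The directions to be shrunk are learned from the fourth moments of the other factor, without a semidefinite programming solver. The algorithm converges linearly for any condition number and any $r\le p\le\min(m,\alpha n)$, under deterministic conditions on the singular subspaces. Random subspaces with $r\le\min(cm,\sqrt n)$ meet these conditions with $\alpha$ a small absolute constant. An iteration takes $\tO(mnp+np^3)$ operations. For $p\le\sqrt m$, this is the cost of a rank-$p$ SVD up to logarithms. The second algorithm is for noiseless data whose two subspaces are incoherent and have bounded fourth moments. It also corrects a constant fraction of errors, reads $\tO((m+n)p)$ entries, and takes $\tO((m+n)p^2+p^5)$ operations in total.
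\end{abstract}

\maketitle

\section{Introduction}
In robust principal component analysis (RPCA), we observe
\begin{equation}\label{model}
\vD=\vL^\star+\vS^\star+\vE\in\RR^{m\times n},
\end{equation}
where $\vL^\star$ has rank $r$, $\vS^\star$ holds gross errors, and $\vE$ is small noise. We assume that $\vS^\star$ is \emph{$\alpha$-sparse}: it has at most $\alpha n$ nonzero entries in each row and at most $\alpha m$ in each column. Their positions and values are arbitrary and may depend on $\vL^\star$. This covers structured errors such as occlusions, which the random-support theory of~\cite{CLMW} does not.

The guarantees for this model are usually stated in terms of the incoherence $\nu$ of $\vL^\star$. Convex relaxation succeeds when $\alpha=O(1/(\nu r))$~\cite{CSPW,HKZ}. Alternating projections reach the same fraction with $O(mnr^2)$ operations per digit of accuracy~\cite{NNSAJ}. Gradient and tangent-space methods need $O(mnr)$ operations per iteration, but they tolerate a smaller fraction that also depends on the condition number~\cite{YPCC,CCW}. Subsampling brings the cost for square matrices down to $\tO(nr^3)$, again for $\alpha=O(1/r)$~\cite{CGJ}. The order $1/r$ cannot be improved under incoherence alone, because a block diagonal matrix with $r$ equal blocks of ones is both incoherent and $1/r$-sparse. Typical low-rank matrices, however, look nothing like this example.

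Sha, Shi and Yan~\cite{SSY} asked for a method that is as fast as matrix factorization and needs only an upper bound $p$ on the rank. Extending~\cite{SXL}, they approximate the cleaned data by $\vX\vY^\top$ with $\vY^\top\vY=\vI_{p\times p}$ and then shrink the singular values of $\vX$. Their noiseless model is
\begin{equation}\label{ssy}
\Min_{\vL,\vS}~\mu\|\vL\|_*+\|\vS\|_1,\quad\text{subject to }\rank(\vL)\le p,\ \vL+\vS=\vD.
\end{equation}
The shrinkage keeps the $p-r$ spare directions from absorbing errors. It sees only the size of a direction, though, and a block of errors can be as large as a true component. Consequently, for well-conditioned square matrices and $p>r$, no value of $\mu$ makes~\eqref{ssy} tolerate more than $\alpha=O(1/\sqrt r)$; see Theorem~\ref{thm:limit}.

We keep the factorization and change the shrinkage. Our update is
\begin{equation}\label{update}
\vL=\vX(\vI+\vN)^{-1/2}\vY^\top,
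\end{equation}
where the $p\times p$ matrix $\vN\succeq\vzero$ is large in every direction $a$ for which $\vY a$ is concentrated on few coordinates. The main task is to find such an $\vN$ without making the iteration more expensive.

It is known that fourth moments certify that a subspace has no concentrated vectors~\cite{BBHKSZ}; stronger sum-of-squares certificates appear in~\cite{DHPT}. Optimizing over such certificates leads to large semidefinite programs. Fast spectral methods exist for one sparse vector planted in an exactly random subspace~\cite{HSSS,MW}, and for covariance estimation when a small fraction of the samples is corrupted~\cite{CDGW,LY}. They do not apply here, because every row of $\vY$ is perturbed by the adversary and there may be many concentrated directions. The contributions of this paper are:
\begin{itemize}
\item We compute $\vN$ in $\tO(np^3)$ operations, provided that the row space of $\vL^\star$ satisfies a fourth-moment condition and $p\le\alpha n$ (Theorem~\ref{thm:N}).
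\item If, in addition, the column space contains no concentrated vector, the iteration halves its error bound in each step, down to $O(\|\vE\|_F)$ when the noise level is known. The bound depends neither on the condition number nor on $p$, for $r\le p\le\min(m,\alpha n)$. One iteration costs $\tO(mnp+np^3)$ (Theorem~\ref{thm:main}).
\item If $\vE=\vzero$ and both subspaces are incoherent and satisfy the fourth-moment condition, $\tO((m+n)p)$ entries and $\tO((m+n)p^2+p^5)$ operations suffice (Theorem~\ref{thm:sub}).
\end{itemize}
For $n\times n$ matrices with random singular subspaces and $r\le\sqrt n$, all these conditions hold with high probability for an absolute constant $\alpha$ (Theorem~\ref{thm:random}). In this setting, with $p=O(r)$ and no noise, our total cost $\tO(nr^2+r^5)$ is at most the $\tO(nr^3)$ of~\cite{CGJ}, and the tolerated fraction is larger by a factor of order $r$. The results are asymptotic: the constant $\alpha$ is very small, and we have not optimized the logarithms.

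\subsection{Notation}
Bold capitals are matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$-norm. The rows of $\vA$ indexed by $I$ form $\vA(I,:)$. The operator $\cP_\Gamma$ sets the entries outside $\Gamma$ to zero, and $\vA_+$ is the positive semidefinite part of a symmetric $\vA$. We abbreviate $\frac1n\sum_{j=1}^n$ to $\avg_j$.

The matrices $\vU\in\RR^{m\times r}$ and $\vV\in\RR^{n\times r}$ are orthonormal bases of the column and row spaces of $\vL^\star$. We call $\vV$ \emph{$\nu$-incoherent} if its rows have squared norms at most $\nu r/n$, and similarly for $\vU$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tO$ hides powers of logarithms. We count real arithmetic operations. A Gaussian number costs $O(1)$, and the SVD of an $a\times b$ matrix costs $O(ab\min(a,b))$.

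\subsection{Organization}
Section~\ref{sec:alg} presents the algorithms and their analysis. Section~\ref{sec:random} verifies the assumptions for random matrices and compares the result with model~\eqref{ssy}. Section~\ref{sec:end} discusses limitations.

\section{Proposed algorithms}\label{sec:alg}
We use two measures of how evenly a subspace is spread over the coordinates. For a matrix $\vZ$ with $n$ rows, let
$$\omega_\beta(\vZ)=\max_{|I|\le\beta n}\|\vZ(I,:)\|.$$
For $\vV\in\RR^{n\times r}$ with orthonormal columns, let $K(\vV)$ be the smallest $K\ge1$ such that
\begin{equation}\label{K}
\|\vV^\top\diag(u)\vV\|_F^2\le\frac Kn\|u\|^2\qquad\text{whenever }\sum_ju_j=0.
\end{equation}
Equivalently, if $v$ is a uniformly random row of $\sqrt n\,\vV$, then $\mathrm{Var}(v^\top\vA v)\le K\|\vA\|_F^2$ for all symmetric $\vA$.

The left side of~\eqref{K} is the quadratic form of the entrywise square of $\vV\vV^\top$. The row sums of that matrix are the squared row norms of $\vV$, so $K(\vV)\le\nu r$. For random subspaces with $r\le\sqrt n$, we will see that $K(\vV)=O(1)$. If $w\in[0,1]^n$ has mean at most $\beta$, then subtracting the mean and applying~\eqref{K} gives
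\begin{equation}\label{Kspread}
\vV^\top\diag(w)\vV\preceq\big(\beta+\sqrt{\beta K(\vV)}\big)\vI.
\end{equation}

Fix $\theta=2^{-13}$. The next theorem is the main tool, and it is proved in Section~\ref{sec:N}.

\begin{theorem}\label{thm:N}
Let $\vY\in\RR^{n\times p}$ have orthonormal columns, let $\vQ\succeq\vI/(2p)$, and let $p\le\beta n$ and $\delta\in(0,1)$. Suppose that some $\vV$ with orthonormal columns satisfies
\begin{equation}\label{promise}
\beta K(\vV)\le\theta^2,\qquad\Tr\big(\vQ\vY^\top(\vI-\vV\vV^\top)\vY\big)\le1.
\end{equation}
Alg.~\ref{alg2}, which does not know $\vV$, takes $O(np^3\log^9(2n/\delta))$ operations. With probability at least $1-\delta$, its output $\vN\succeq\vzero$ satisfies
$$\Tr(\vQ\vN)\le C_1,\qquad\omega_\beta\big(\vY(\vI+\vN)^{-1/2}\big)\le\tfrac18,$$
where $C_1$ is an absolute constant.
\end{theorem}

For the sparse part we use a greedy rule. Given $\vR$, visit its entries in decreasing order of magnitude. Select an entry if its row has fewer than $\lfloor\alpha n\rfloor$ selected entries and its column has fewer than $\lfloor\alpha m\rfloor$. Let $\cT_\alpha(\vR)$ be the restriction of $\vR$ to the selected entries. It is computed in $O(mn\log(mn))$ operations.

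\begin{lemma}\label{lem:greedy}
Let $\vS^\star$ be $\alpha$-sparse and $\vR=\vS^\star+\Delta$. There is a set $\Gamma$, with at most $2\alpha n$ entries per row and $2\alpha m$ per column, such that
$$\|\cT_\alpha(\vR)-\vS^\star\|_F\le2\|\cP_\Gamma\Delta\|_F.$$
\end{lemma}
\begin{proof}
Let $\Omega$ be the support of $\vS^\star$, let $\Omega'$ be the selected set, and put $\Gamma=\Omega\cup\Omega'$. Every entry of $\Omega\setminus\Omega'$ was rejected by a full row or a full column, whose selected entries are all at least as large. A full row contains at least as many entries of $\Omega'\setminus\Omega$ as of $\Omega\setminus\Omega'$, and so does a full column. Since $\vR=\Delta$ outside $\Omega$, we get
$$\|\cP_{\Omega\setminus\Omega'}\vR\|_F^2\le2\|\cP_{\Omega'\setminus\Omega}\Delta\|_F^2.$$
Put $a=\|\cP_{\Omega'}\Delta\|_F$ and $b=\|\cP_{\Omega\setminus\Omega'}\Delta\|_F$. The error is $\cP_{\Omega'}\Delta-\cP_{\Omega\setminus\Omega'}(\vR-\Delta)$, and its squared norm is at most $a^2+(\sqrt2a+b)^2\le4(a^2+b^2)$.
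\end{proof}

\subsection{Alternating iteration}
The iteration is given in Alg.~\ref{alg1}. Its factorization step has to be optimal only within a factor of two. For instance, Frequent Directions with sketch size $2p$~\cite{GLPW} takes $O(mnp)$ operations and returns an orthonormal $\vY\in\RR^{n\times p}$ with $\|\vM-\vM\vY\vY^\top\|_F^2\le2\|\vM-\vM_p\|_F^2$. Here $\vM_p$ is a best rank-$p$ approximation of $\vM$.

\begin{algorithm}[ht]
\KwIn{$\vD$, $\alpha$, $p$, $\delta$, bounds $\Lambda\ge\|\vL^\star\|_F$ and $\sigma\ge\|\vE\|_F$, initialization $\vL^0=\vzero$}
\For{$k=1,2,3,\dots$}{
$\tau_k=2^{-k}\Lambda+6\sigma$\;
$\vM=\vD-\cT_\alpha(\vD-\vL^{k-1})$\;
find $\vY$ with $\vY^\top\vY=\vI_{p\times p}$ and $\|\vM-\vM\vY\vY^\top\|_F\le2\|\vM-\vM_p\|_F$\;
$\vX=\vM\vY$ and $\vQ=\vX^\top\vX/(18\tau_k^2)+\vI/(2p)$\;
compute $\vN$ by Alg.~\ref{alg2} with $\beta=2\alpha$\;
$\vL^k=\vX(\vI+\vN)^{-1/2}\vY^\top$\;
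}
\caption{RPCA with directional shrinkage}\label{alg1}
\end{algorithm}

{\bf Connection to~\cite{SSY}.} The low-rank step of~\cite{SSY} also multiplies $\vX$ by a $p\times p$ contraction. There the contraction is a function of $\vX^\top\vX$. Here $\vX^\top\vX$ only sets the price of shrinking each direction, and the rows of $\vY$ determine which directions must be shrunk.

\subsubsection{Convergence analysis}
\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_2>0$ with the following property. In model~\eqref{model}, let $\vS^\star$ be $\alpha$-sparse, and assume that
\begin{equation}\label{assume}
\alpha K(\vV)\le c_0,\qquad\omega_{2\alpha}(\vU)\le c_0.
\end{equation}
Let $r\le p\le\min(m,\alpha n)$, $\Lambda\ge\|\vL^\star\|_F$ and $\sigma\ge\|\vE\|_F$. Then, with probability at least $1-k\delta$, Alg.~\ref{alg1} gives
$$\|\vL^k-\vL^\star\|_F\le C_2\big(2^{-k}\Lambda+6\sigma\big).$$
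Each iteration takes $O\big(mnp+mn\log(mn)+np^3\log^9(2n/\delta)\big)$ operations.
\end{theorem}
\begin{proof}
Let $C_2=3+3\sqrt{C_1}$ and $c_0=\min(\theta^2/2,1/(8C_2))$. If $\Gamma$ is as in Lemma~\ref{lem:greedy}, then summing over columns and over rows, respectively, gives
\begin{equation}\label{pattern}
\|\cP_\Gamma(\vU\vB)\|_F\le\omega_{2\alpha}(\vU)\|\vB\|_F,\qquad
\|\cP_\Gamma(\vB\vZ^\top)\|_F\le\omega_{2\alpha}(\vZ)\|\vB\|_F.
\end{equation}
We show by induction that $\|\vM-\vL^\star\|_F\le\tau_k$ in iteration $k$, as long as the earlier calls to Alg.~\ref{alg2} have succeeded. By Lemma~\ref{lem:greedy},
\begin{equation}\label{clean}
\|\vM-\vL^\star\|_F\le2\|\cP_\Gamma(\vL^{k-1}-\vL^\star)\|_F+3\sigma.
\end{equation}
For $k=1$, the right side is at most $2c_0\Lambda+3\sigma\le\tau_1$.

Suppose that the claim holds in iteration $k$, and write $\tau=\tau_k$. Since $p\ge r$, we have $\|\vM-\vX\vY^\top\|_F\le2\tau$, and hence $\|\vX\vY^\top-\vL^\star\|_F\le3\tau$. In particular, $\|\vX\vY^\top(\vI-\vV\vV^\top)\|_F\le3\tau$. So each of the two terms of $\vQ$ contributes at most $1/2$ to the trace in~\eqref{promise}, and Theorem~\ref{thm:N} applies.

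Because $(1-(1+x)^{-1/2})^2\le x/2$ for $x\ge0$,
$$\|\vX\vY^\top-\vL^k\|_F^2\le\tfrac12\Tr(\vX^\top\vX\vN)\le9C_1\tau^2.$$
Thus $\|\vL^k-\vL^\star\|_F\le C_2\tau$, which is the asserted bound.

It remains to see that little of this error lies on any sparse pattern. Put $\vZ=\vY(\vI+\vN)^{-1/2}$, so that $\vL^k=\vM\vY\vZ^\top$. As $(\vI-\vU\vU^\top)\vL^\star=\vzero$,
$$\vL^k-\vL^\star=\vU\vU^\top(\vL^k-\vL^\star)+(\vI-\vU\vU^\top)(\vM-\vL^\star)\vY\vZ^\top.$$
By~\eqref{pattern}, $\|\cP_\Gamma(\vL^k-\vL^\star)\|_F\le c_0C_2\tau+\tau/8\le\tau/4$ for every admissible $\Gamma$. Inequality~\eqref{clean} in iteration $k+1$ now gives the bound $\tau_k/2+3\sigma=\tau_{k+1}$.

The operation count is the sum of the costs of the individual steps.
\end{proof}

{\it Remark}: By~\eqref{Kspread} and $K\le\nu r$, the usual assumption $\alpha\nu r\le c$ implies~\eqref{assume}. Also, \eqref{pattern} shows that $\Lambda=2(\|\vD\|_F+\sigma)$ is always a valid input.

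\subsection{Computing the shrinkage matrix}\label{sec:N}
Let $y_j\in\RR^p$ be the $j$th row of $\sqrt n\,\vY$, so that $\avg_jy_jy_j^\top=\vI$, and let $x_j=\vQ^{1/2}y_j$. We look for inexpensive modifications $\vW_j$ of the matrices $y_jy_j^\top$ that obey a bound like~\eqref{K}. The directions in which large modifications are needed will make up $\vN$.

The search is a sampled primal-dual iteration, in the spirit of~\cite{CHW}. Both sides use matrix multiplicative weights with sketched exponentials, a technique from~\cite{AK}; see also~\cite{CDST}. Two features lead to the bound $\tO(np^3)$. First, the modifications contain slack of both signs. This keeps all exponents bounded, so a step costs $\tO(np^2)$. Second, each step sets aside a few indices and directions. This keeps the updates small, so $\tO(p)$ steps suffice.

Let $C_0$ be a sufficiently large absolute constant, and put
$$q=\lceil C_0\log(2n/\delta)\rceil,\quad\ell=\lceil C_0q^2\rceil,\quad T=\lceil C_0pq^6\rceil,\quad\eta=1/T,\quad a_t=1+3t\eta.$$
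The constants $c,C$ in this subsection do not depend on $C_0$.

Let $\mathbb H$ be the Euclidean space of pairs $\zeta=(\vA,u)$, where $\vA\in\RR^{p\times p}$ is symmetric and $u\in\RR^n$. Given $J\subset\{1,\dots,n\}$, let $\bar u_J$ be the mean of $u$ over $J$, and define
$$\tilde u_j=\frac{2\sqrt{\beta n}}{\theta}(u_j-\bar u_J)\quad(j\in J),\qquad\tilde u_j=0\quad(j\notin J).$$
Given also an orthogonal projector $\Pi$ on $\RR^p$ and a family $\vW=(\vW_j)_{j\le n}$ of symmetric matrices, let $\cG(\vW)$ be the self-adjoint operator on $\mathbb H$ with
\begin{equation}\label{G}
\langle\zeta,\cG(\vW)\zeta\rangle=\avg_j\tilde u_j\langle\Pi\vA\Pi,\vW_j\rangle.
\end{equation}
This form is bilinear in $\vA$ and $u$. Hence any sum $\cF$ of such operators has a symmetric spectrum, satisfies
\begin{equation}\label{bilinear}
\max_{\|\vA\|_F=\|u\|=1}\langle\zeta,\cF\zeta\rangle=2\|\cF\|,
\end{equation}
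and can be stored and applied with $O(np^2)$ operations.

The state of the algorithm consists of one such operator $\cF$ and of symmetric $p\times p$ matrices $\vH_1,\dots,\vH_n$. At step $t$, the state determines
\begin{align*}
\Xi&=\exp\big(q(\cF-a_t\cI)\big),\\
\vP_j^\pm&=\vQ^{-1/2}\exp\big(q(\pm\vH_j-a_t\vI)\big)\vQ^{-1/2},\qquad d_j=\vQ^{-1/2}\vH_jx_j,\\
\vW_j&=y_jy_j^\top-d_jy_j^\top-y_jd_j^\top-\vP_j^++\vP_j^-,\\
\vN_j&=d_jd_j^\top+\vP_j^++\vP_j^-.
\end{align*}
Here $\cI$ is the identity on $\mathbb H$. We write $\Xi_{jj}$ for the diagonal entry of $\Xi$ that belongs to $u_j$.

The exponentials are never formed. A \emph{sketch} of $\Xi$ or $\vP_j^\pm$ is the average of the outer products of $\ell$ independent centered Gaussian vectors with that covariance. Substituting sketches of $\vP_j^\pm$ gives unbiased sketches of $\vW_j$ and $\vN_j$. The exact matrices satisfy
\begin{equation}\label{sandwich}
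\pm\vW_j\preceq2y_jy_j^\top+\vN_j,\qquad y_jy_j^\top\preceq2\vW_j+4\vN_j,
\end{equation}
and so do sketches built from the same vectors.

\begin{algorithm}[ht]
\KwIn{$\vY$, $\vQ$, $\beta$, $\delta$, initialization $\cF=0$ and $\vH_1=\dots=\vH_n=\vzero$}
\For{$t=0,1,\dots,T-1$}{
(i) From fresh sketches, estimate $\Xi_{jj}$ and $\|y_j\|^2+\Tr\vN_j$ for all $j$. For each of these two scores, discard the $\lfloor\beta n/2\rfloor$ indices with the largest estimates. Let $J=J_t$ consist of the remaining indices\;
(ii) From fresh sketches $\widehat\vN_j$, form $\widehat\vN=\frac1n\sum_{j\in J}\widehat\vN_j$. Let $\Pi=\Pi_t$ be its spectral projector for the eigenvalues in $[0,\theta]$\;
(iii) Draw fresh sketches $\widetilde\vW_j$ and an independent $\zeta=(\vA,u)\sim\mathcal N(0,\Xi)$. Update
$$\cF\leftarrow\cF+\eta\,\cG(\widetilde\vW),\qquad\vH_j\leftarrow\vH_j+\eta\,\tilde u_j\vQ^{-1/2}\Pi\vA\Pi\vQ^{-1/2}.$$
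}
$\vO=\frac\eta n\sum_t\sum_{j\notin J_t}y_jy_j^\top$\;
$\vN'=\vQ^{-1/2}\big(\vQ^{1/2}(\vO-4\theta\vI)\vQ^{1/2}\big)_+\vQ^{-1/2}$\;
\KwOut{$\vN=64\big(\vN'+2\eta\sum_t(\vI-\Pi_t)\big)$}
\caption{The shrinkage matrix}\label{alg2}
\end{algorithm}

\subsubsection{Analysis of one step}
Assume the hypotheses of Theorem~\ref{thm:N}. Let $z_j$ be the $j$th row of $\sqrt n\,\vV\vV^\top\vY$, and put $\vW_j^\star=z_jz_j^\top$ and $e_j=\vQ^{1/2}(y_j-z_j)$. The vector $\tilde u$ sums to zero, and $\|\vV^\top\vY\|\le1$. Therefore \eqref{K}, \eqref{promise} and~\eqref{bilinear} give, for every $J$ and $\Pi$,
\begin{equation}\label{truth}
\avg_j\|e_j\|^2\le1,\qquad\|\cG(\vW^\star)\|\le\sqrt{\beta K(\vV)}/\theta\le1.
\end{equation}
At the start of step $t$, define
\begin{gather*}
\phi_t=\Tr\Xi+\avg_j\Tr\big(\vQ(\vP_j^++\vP_j^-)\big),\qquad h_t=\avg_j\|\vH_jx_j\|^2,\\
\Psi_t=\phi_t/q+h_t-\avg_j\big(2e_j^\top\vH_jx_j-e_j^\top\vH_je_j\big).
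\end{gather*}
Note that $\avg_j\Tr(\vQ\vN_j)\le\phi_t+h_t$. We call $t\in\{0,\dots,T\}$ \emph{regular} if $\phi_t\le11q$ and $h_t\le22$. Since $a_t\le4$ and $11nq\le e^q$,
\begin{equation}\label{bounded}
\|\cF\|\le5\quad\text{and}\quad\max_j\|\vH_j\|\le5\qquad\text{at every regular }t.
\end{equation}
An event is \emph{rare} if its probability, conditional on all earlier draws, is at most $e^{-20q}$.

\begin{lemma}\label{lem:sketch}
Let $t<T$ be regular. Put $\overline\vN=\frac1n\sum_{j\in J}\vN_j$, and let $\widetilde\vN$ be its sketch built from the vectors drawn in (iii). Outside a rare event in each of (i) and (ii),
\begin{equation}\label{good1}
\Pi\overline\vN\Pi\preceq3\theta\vI,\qquad\Tr(\vQ(\vI-\Pi))\le\frac2\theta(\phi_t+h_t),\qquad\|\cG(\vW)\|^2\le Cpq.
\end{equation}
Outside one more rare event in (iii),
\begin{equation}\label{good2}
\Pi\widetilde\vN\Pi\preceq7\theta\vI,\qquad\|\cG(\widetilde\vW)\|^2\le Cpq,\qquad\|\zeta\|+\max_j|\tilde u_j|\le Cq.
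\end{equation}
\end{lemma}
\begin{proof}
By Bernstein's inequality, the average of $\ell$ independent copies of a nonnegative Gaussian quadratic form is within a factor of two of its mean, except with probability $2e^{-c\ell}$. We may thus assume this for the scores in (i), for $\Tr(\vQ\widehat\vN)$, and for the traces of the sketches in (iii).

We have $\sum_j\Xi_{jj}\le11q$. From $\vI\preceq2p\vQ$ we also get $\avg_j(\|y_j\|^2+\Tr\vN_j)\le Cpq$. Since the largest scores were discarded,
\begin{equation}\label{light}
\Xi_{jj}\le\frac{Cq}{\beta n},\qquad\|y_j\|^2+\Tr\vN_j\le\frac{Cpq}\beta\qquad(j\in J).
\end{equation}
Outside a rare event, $u_j^2\le Cq\,\Xi_{jj}$ for all $j$ and $\|\zeta\|^2\le Cq\Tr\Xi$. This proves the last bound in~\eqref{good2}.

Next, let $g_i\sim\mathcal N(0,\Sigma_i)$ be independent vectors in $\RR^p$ with $\Tr\Sigma_i\le L$. H\"older's inequality gives $\EE(g_ig_i^\top)^k\preceq(2k-1)!!\,L^{k-1}\Sigma_i$. Hence
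$$\log\EE\exp(\lambda g_ig_i^\top)\preceq(\lambda+4\lambda^2L)\Sigma_i\qquad\text{for }|\lambda|\le1/(4L).$$
For independent symmetric $p\times p$ matrices $\vB_i$, Lieb's theorem gives $\EE\Tr\exp\sum_i(\vB_i-\log\EE e^{\vB_i})\le p$~\cite{Tropp}. Take $\vB_i=\lambda g_ig_i^\top$ with $\lambda=\pm1/(8L)$. By Markov's inequality, with probability at least $1-2pe^{-30q}$,
$$\tfrac12\sum_i\Sigma_i-240Lq\,\vI\preceq\sum_ig_ig_i^\top\preceq\tfrac32\sum_i\Sigma_i+240Lq\,\vI.$$
For the sketches of $\overline\vN$, \eqref{light} allows $L=Cpq/(\beta n\ell)\le Cq/\ell$, so that $480Lq\le\theta$. It follows that $\overline\vN\preceq2\widehat\vN+\theta\vI$ and $\widetilde\vN\preceq2\overline\vN+\theta\vI$. By construction, $\Pi\widehat\vN\Pi\preceq\theta\vI$ and $\vI-\Pi\preceq\widehat\vN/\theta$. This gives the first two bounds in~\eqref{good1} and the first in~\eqref{good2}.

Finally, let $\vA'=\Pi\vA\Pi$ and $\vB_j=2y_jy_j^\top+\vN_j$. By~\eqref{sandwich},
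$$\langle\vA',\vW_j\rangle^2\le\|\vB_j^{1/2}\vA'\vB_j^{1/2}\|_*^2\le\Tr(\vB_j)\,\langle\vA'^2,\vB_j\rangle.$$
The Cauchy--Schwarz inequality in~\eqref{G} then yields
$$\|\cG(\vW)\|^2\le\frac\beta{\theta^2}\max_{j\in J}\Tr(\vB_j)\,\big\|\Pi(2\vI+\overline\vN)\Pi\big\|\le Cpq.$$
The same argument applies to $\widetilde\vW$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $t<T$ be regular, and suppose that \eqref{good1} and~\eqref{good2} hold. Then each $\vH_j$ changes by at most $1$ in spectral norm, and
$$\Psi_{t+1}\le\Psi_t-2\eta\phi_t+\eta\,\xi_t+\eta,$$
where
$$\xi_t=\big\langle\Xi,\cG(\widetilde\vW-\vW^\star)\big\rangle-\big\langle\zeta,\cG(\vW-\vW^\star)\zeta\big\rangle.$$
\end{lemma}
\begin{proof}
Let $\Delta_j=\eta\tilde u_j\vQ^{-1/2}\vA'\vQ^{-1/2}$ be the change in $\vH_j$, where $\vA'=\Pi\vA\Pi$. Then $\|\Delta_j\|\le Cpq^2\eta\le1$. The exponents change by $q\eta(\cG(\widetilde\vW)-3\cI)$ and $q(\pm\Delta_j-3\eta\vI)$, and these have norm at most $1$ by the choice of $T$. For $\|\vR\|\le1$, the Golden--Thompson inequality gives
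$$\Tr e^{\vB+\vR}\le\langle e^{\vB},\vI+\vR+\vR^2\rangle.$$
Apply this to every exponential in $\phi_{t+1}$, and expand $h_{t+1}$. For the last term of $\Psi_{t+1}$, use
$$2e_j^\top\Delta_jx_j-e_j^\top\Delta_je_j=\eta\tilde u_j\langle\vA',y_jy_j^\top-\vW_j^\star\rangle.$$
The terms of first order in the resulting bound for $\Psi_{t+1}-\Psi_t$ are
\begin{align*}
&\eta\langle\Xi,\cG(\widetilde\vW)\rangle-3\eta\phi_t\\
&\qquad+\eta\avg_j\tilde u_j\big\langle\vA',\vP_j^+-\vP_j^-+d_jy_j^\top+y_jd_j^\top-y_jy_j^\top+\vW_j^\star\big\rangle\\
&\quad=\eta\,\xi_t+\eta\langle\Xi,\cG(\vW^\star)\rangle-3\eta\phi_t\ \le\ \eta\,\xi_t-2\eta\phi_t,
\end{align*}
where the inequality is~\eqref{truth}. The terms of second order are at most
$$Cq\eta^2\phi_t\big(\|\cG(\widetilde\vW)\|^2+1\big)+2q\avg_j\big\langle\vQ^{1/2}\Delta_j^2\vQ^{1/2},\vN_j+y_jy_j^\top\big\rangle.$$
We have $\vQ^{1/2}\Delta_j^2\vQ^{1/2}\preceq2p\eta^2\tilde u_j^2\vA'^2$, and $\tilde u_j=0$ outside $J$. So the last average is at most
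$$Cp\eta^2q^2\langle\vA'^2,\Pi\overline\vN\Pi+\vI\rangle\le Cpq^4\eta^2.$$
The terms of second order therefore sum to at most $Cpq^5\eta^2\le\eta$.
\end{proof}

\subsubsection{Analysis of the output}
\begin{proof}[Proof of Theorem~\ref{thm:N}]
\emph{The random terms.} Redefine $\xi_t=0$ if $t$ is not regular or if a rare event of Lemma~\ref{lem:sketch} occurs in (i) or (ii). Otherwise, condition on everything that precedes (iii). Then $\xi_t$ is a polynomial of degree two in Gaussian variables. It has mean zero, because $\EE\widetilde\vW_j=\vW_j$ and $\zeta$ has covariance $\Xi$. By Lemma~\ref{lem:sketch}, $|\xi_t|\le b:=Cp^{1/2}q^{5/2}$ outside a rare event.

Gaussian hypercontractivity gives $\EE\xi_t^4\le81(\EE\xi_t^2)^2$. By the Paley--Zygmund inequality, $\xi_t^2\ge\EE\xi_t^2/4$ with probability at least $1/144$, and so $\EE\xi_t^2\le4b^2$. The truncated variable $\xi_t\one_{\{|\xi_t|\le b\}}$ thus has conditional mean at most $2be^{-10q}\le1/2$. We apply the maximal Azuma inequality to the truncated variables. Except with probability $3Te^{-20q}+e^{-cT/b^2}\le\delta/2$, no rare event of Lemma~\ref{lem:sketch} occurs at a regular step, and
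$$\eta\sum_{s\le t}\xi_s\le1\qquad\text{for all }t<T.$$
We work on this event.

\emph{All steps are regular.} At $t=0$ we have $h_0=0$ and $\phi_0\le(p^2+n+2p)e^{-q}\le1$, so $\Psi_0\le1$. Suppose that $0,\dots,t$ are regular. By Lemma~\ref{lem:step},
$$\Psi_{t+1}+2\eta\sum_{s\le t}\phi_s\le3.$$
After step $t$ we have $\|\vH_j\|\le6$. Together with $2e_j^\top\vH_jx_j\le\frac12\|\vH_jx_j\|^2+2\|e_j\|^2$ and~\eqref{truth}, this gives
$$\Psi_{t+1}\ge\phi_{t+1}/q+h_{t+1}/2-8.$$
The two inequalities show that $t+1$ is regular. By induction, all $t\le T$ are regular, and $\eta\sum_{t<T}\phi_t\le11/2$.

\emph{The trace bound.} Let $w_j$ be the fraction of the steps with $j\notin J_t$. Then $\avg_jw_j\le\beta$. By~\eqref{Kspread},
$$\vO\preceq2\avg_jw_jz_jz_j^\top+2\avg_j(y_j-z_j)(y_j-z_j)^\top\preceq4\theta\vI+2\vQ^{-1/2}(\avg_je_je_j^\top)\vQ^{-1/2}.$$
Weyl's inequality gives $\Tr(\vQ\vN')\le2$. By~\eqref{good1}, $\eta\sum_t\Tr(\vQ(\vI-\Pi_t))\le55/\theta$. Hence $\Tr(\vQ\vN)\le C_1:=64(2+110/\theta)$.

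\emph{The spread bound.} Let $|I|\le\beta n$. The final operator $\cF$ has norm at most $5$ by~\eqref{bounded}. Evaluate its form at $u=\one_I$ and $\vA=aa^\top$, for all unit vectors $a$. By~\eqref{bilinear},
$$\frac\eta n\sum_t\Pi_t\Big(\sum_{j\in I\cap J_t}\widetilde\vW_j-\frac{|I\cap J_t|}{|J_t|}\sum_{j\in J_t}\widetilde\vW_j\Big)\Pi_t\preceq5\theta\vI,$$
where $\widetilde\vW_j$ is the sketch of step $t$. By \eqref{sandwich} and~\eqref{good2}, the subtracted part is at most $\frac\beta{1-\beta}(2+7\theta)\vI\preceq\theta\vI$. The second inequality in~\eqref{sandwich} now gives
$$\frac\eta n\sum_t\sum_{j\in I\cap J_t}\Pi_ty_jy_j^\top\Pi_t\preceq(2\cdot6\theta+4\cdot7\theta)\vI=40\theta\vI.$$
For $j\in I\cap J_t$, we use $y_jy_j^\top\preceq2\Pi_ty_jy_j^\top\Pi_t+2(\vI-\Pi_t)y_jy_j^\top(\vI-\Pi_t)$. The indices outside $J_t$ contribute at most $\vO\preceq4\theta\vI+\vN'$. Therefore
$$\vY(I,:)^\top\vY(I,:)=\frac1n\sum_{j\in I}y_jy_j^\top\preceq84\theta\vI+2\eta\sum_t(\vI-\Pi_t)+\vN'\preceq\frac{\vI+\vN}{64}.$$
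This is the asserted bound on $\omega_\beta$.

\emph{The cost.} A Gaussian vector with covariance $e^{\vB}$ is obtained by applying $e^{\vB/2}$ to a standard one. At a regular step, all exponents $\vB$ have norm at most $9q$. On $[-9q,9q]$, a Taylor polynomial of degree $O(q)$ approximates $e^{x/2}$ with relative error $e^{-40q}$. Using this polynomial changes the law of each vector by at most $Cne^{-40q}$ in total variation. There are $O(Tn\ell)$ vectors. So the implemented algorithm can be coupled with the exact one, up to the first irregular step, except with probability $\delta/2$.

Applying $\cF$ once, or each $\vH_j$ once, costs $O(np^2)$. All sketches of one step thus cost $O(np^2q\ell)$. Each $\widetilde\vW_j$ is a sum of $O(\ell)$ rank-one matrices, so the updates and the $p\times p$ eigendecomposition cost no more than this. The total is $O(Tnp^2q\ell)=O(np^3q^9)$.
\end{proof}

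\subsection{An accelerated algorithm}
Without noise, it is enough to run Alg.~\ref{alg1} on a small random submatrix and to recover the rest by robust regression. This general scheme is known from~\cite{LLSG,CHHN}, and the regression by hard thresholding is as in~\cite{BJK}. We show that a constant fraction of errors survives the sampling. The submatrix must be oblong, because $\omega$ is preserved by $\tO(r)$ samples, whereas we use $\tO(r^2)$ samples to preserve $K$.

In this subsection, $q=\lceil C\log(2mn/\delta)\rceil$ and $s=\lceil C\nu pq/\alpha^2\rceil$ with $C$ large. Index lists are drawn uniformly with replacement, and submatrices keep repeated indices.

\begin{lemma}\label{lem:sample}
Let $\vV\in\RR^{n\times r}$ be orthonormal and $\nu$-incoherent, with $r\le p$ and $K=K(\vV)\le1/(4\alpha)$. Let $J$ be a random list of at least $s$ indices, and let $\vV'$ be an orthonormal basis of the range of $\vV(J,:)$. With probability at least $1-Ce^{-q}$,
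$$\tfrac12\vI\preceq\tfrac n{|J|}\vV(J,:)^\top\vV(J,:)\preceq2\vI,\qquad\omega_{4\alpha}(\vV')^2\le14\sqrt{\alpha K},$$
and, if $|J|=s^2$, also $K(\vV')\le8K$.
\end{lemma}
\begin{proof}
Let $v$ be a random row of $\sqrt n\,\vV$, and let $\widehat\EE$ denote the sample mean. Since $\|v\|^2\le\nu r$, the matrix Chernoff inequality~\cite{Tropp} gives $\|\widehat\EE vv^\top-\vI\|\le\sqrt\alpha$. This proves the first claim.

Put $h=\sqrt{K/\alpha}$. For a unit vector $a$, let $f=\langle a,v\rangle^2$. Then $\EE f=1$ and $\EE f^2\le2K$, so
$$\EE\min(f,h)\ge1-\EE f^2/(4h)\ge1-\sqrt{\alpha K}/2.$$
The function $x\mapsto\min(x^2,h)$ is $2\sqrt h$-Lipschitz and bounded by $h$. Symmetrization, contraction and the bounded differences inequality give, uniformly in $a$,
$$|(\widehat\EE-\EE)\min(f,h)|\le C\sqrt{hr/s}+h\sqrt{q/s}\le\sqrt{\alpha K}.$$
So any $4\alpha|J|$ samples contribute at most $4\alpha h+\widehat\EE f-\widehat\EE\min(f,h)\le7\sqrt{\alpha K}$ to $\widehat\EE f$. Orthonormalization costs a factor of two.

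Finally, the vector $vv^\top-\vI\in\RR^{r^2}$ has squared norm at most $2\nu^2r^2$, and its second-moment operator has norm at most $K$. With $s^2$ samples, the matrix Chernoff inequality bounds the empirical operator by $2K$. Orthonormalization now costs a factor of four.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\vL\in\RR^{a\times b}$ have rank $r\le p$, orthonormal row-space basis $\vV$, and $\|\vL\|_F\le\Lambda'$. Let $I$ and $J$ be lists of rows and columns, and let $\kappa\ge\sqrt{|J|}$. Assume that
\begin{enumerate}
\item $\vL=\vT\,\vL(I,:)$ for some $\vT$ with $\|\vT\|\le\kappa$;
\item the $r$th singular value of $\vV(J,:)$ is at least $1/\kappa$, and an orthonormal basis of its range has $\omega_{4\alpha}\le1/16$.
\end{enumerate}
Suppose that we are given $\vB$ with $\|\vB-\vL(I,:)\|_F\le\epsilon$, and a copy of $\vL(:,J)$ with at most $2\alpha|J|$ errors in each row. Then we can compute the factors of a matrix of rank at most $r$ that is within $C\kappa^5\epsilon$ of $\vL$ in every row. This takes one SVD of $\vB$ and $O((a+p)|J|p\log(2+\Lambda'/\epsilon))$ further operations.
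\end{lemma}
\begin{proof}
Let $\mathbb V$ be spanned by the right singular vectors of $\vB$ whose singular values exceed $100\kappa^2\epsilon$. Its dimension is at most $r$. Every unit vector $x\in\mathbb V$ is within $1/(100\kappa^2)$ of the range of $\vV$. Restriction to $J$ has norm at most $\kappa$. By the second assumption, $\|x(J)\|\ge1/(2\kappa)$, and any $4\alpha|J|$ entries of $x(J)$ have norm at most $\|x(J)\|/8$. By the first assumption, every row of $\vL$ is within $\rho=101\kappa^3\epsilon$ of $\mathbb V$.

Fix a row. Let $x$ be its projection onto $\mathbb V$, and put $f=x(J)$. The observed part of the row is $d=f+o+e$, where $o$ has at most $2\alpha|J|$ nonzero entries and $\|e\|\le\kappa\rho$. Start from $f_0=0$. Let $o_t$ consist of the $\lfloor2\alpha|J|\rfloor$ entries of $d-f_t$ of largest magnitude. Let $f_{t+1}$ be the projection of $d-o_t$ onto $\{x'(J):x'\in\mathbb V\}$.

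As $o_t$ is a best sparse approximation, $\|o_t-o\|^2\le2\langle f-f_t+e,o_t-o\rangle$. The vector $o_t-o$ has at most $4\alpha|J|$ nonzero entries, so $\|o_t-o\|\le\|f-f_t\|/4+2\kappa\rho$. Hence
$$\|f_{t+1}-f\|\le\|f_t-f\|/4+3\kappa\rho.$$
After $O(\log(2+\Lambda'/\epsilon))$ steps of cost $O(|J|p)$, the error is at most $5\kappa\rho$. The unique vector of $\mathbb V$ that restricts to $f_t$ is then within $10\kappa^2\rho+\rho$ of the row. We output its coordinates in the basis of $\mathbb V$.
\end{proof}

\begin{theorem}\label{thm:sub}
There is an absolute constant $c_1>0$ with the following property. In model~\eqref{model}, let $\vE=\vzero$, let $\vS^\star$ be $\alpha$-sparse, let $\vU$ and $\vV$ be $\nu$-incoherent, and assume that
$$\alpha\max\big(K(\vU),K(\vV)\big)\le c_1.$$
Suppose that $\alpha$, $\nu$, a bound $r\le p\le\min(m,n)$, and a bound $\Lambda\ge\|\vL^\star\|_F$ are known, and let $0<\epsilon<\Lambda$. There is a randomized algorithm that reads $\tO((m+n)p)$ entries of $\vD$ and takes
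$$\tO\big((m+n)p^2+p^5\big)$$
operations. For every such $\vD$, with probability at least $1-\delta$, it returns the factors of a matrix $\vL$ with $\|\vL-\vL^\star\|_F\le\epsilon$. Here $\tO$ hides fixed powers of $\nu/\alpha$ and $\log(2mn\Lambda/(\epsilon\delta))$.
\end{theorem}
\begin{proof}
Draw a list $I$ of $s$ rows, a list $J$ of $s$ columns, and a list $J'$ of $s^2$ columns. Read $\vD(I,:)$ and $\vD(:,J)$. With probability at least $1-\delta/2$, the conclusions of Lemma~\ref{lem:sample} hold for all three lists, and by Chernoff's inequality each list samples at most a fraction $2\alpha$ of errors from every column or row, respectively.

On this event, $\vL^\star(I,J')$ has rank $r$ and Frobenius norm at most $s^{3/2}\Lambda$. If $c_1$ is small, then $\vD(I,J')$ satisfies the assumptions of Theorem~\ref{thm:main} with $2\alpha$ in place of $\alpha$. Let $\kappa=2(m+n+s)$. With probability at least $1-\delta/2$, logarithmically many iterations of Alg.~\ref{alg1} recover $\vL^\star(I,J')$ within $c\epsilon/\kappa^{11}$. They cost $\tO(s^3p+s^2p^3)=\tO(p^5)$.

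Apply Lemma~\ref{lem:extend} to $\vL^\star(I,:)^\top$, with the rows $J'$ and all $s$ columns. This recovers $\vL^\star(I,:)$. Apply the lemma again to $\vL^\star$, with the rows $I$ and the columns $J$. Its first assumption holds with $\vT=\vV\,\vV(J',:)^\dagger$ and $\vT=\vU\,\vU(I,:)^\dagger$, respectively, and the required bounds follow from Lemma~\ref{lem:sample}. Each application multiplies the Frobenius error by at most $C\kappa^{11/2}$, so the final error is at most $\epsilon$. The two applications cost $\tO(s^4+(m+n)s^2)$.
\end{proof}

\section{Synthetic data}\label{sec:random}
The synthetic experiments of~\cite{SSY} take $\vL^\star$ to be a product of two Gaussian matrices. We study this model analytically, with adversarial errors in place of random ones. No numerical experiments are reported.

\subsection{Low-rank matrix recovery}
\begin{theorem}\label{thm:random}
There is an absolute constant $\alpha_0>0$ with the following property. Let the ranges of $\vU$ and $\vV$ each be uniformly distributed. With probability tending to one as $\min(m,n)\to\infty$:
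\begin{enumerate}
\item if $r\le\min(\alpha_0m,\sqrt n)$, then~\eqref{assume} holds with $\alpha=\alpha_0$;
\item if $r\le\sqrt{\min(m,n)}$, then $\vU$ and $\vV$ satisfy the assumptions of Theorem~\ref{thm:sub} with $\alpha=\alpha_0$ and $\nu=C\log(mn)$.
\end{enumerate}
These events depend only on the two subspaces. They therefore cover all choices of the singular values and all $\alpha_0$-sparse errors at once.
\end{theorem}
\begin{proof}
We use the following consequence of~\cite[Theorem 1]{ALPT}. Let $X_1,\dots,X_n$ be independent vectors in $\RR^d$, where $d\le n$. Suppose that their one-dimensional marginals have $\psi_1$-norm at most $C$, and that $\max_j\|X_j\|\le C\sqrt d$ except with probability $e^{-\sqrt d}$. Then $\|\sum_jX_jX_j^\top\|\le C'n$, except with probability $2e^{-c\sqrt d}$.

Let $r_0=\lfloor\sqrt n\rfloor$, and take $X_j=g_jg_j^\top-\vI$ with independent standard Gaussian $g_j\in\RR^{r_0}$. The marginals are centered Gaussian quadratic forms with Frobenius norm at most one, so their $\psi_1$-norms are bounded. For large $n$, the $\chi^2$ tail bound gives $\max_j\|X_j\|_F\le10r_0$ with the required probability.

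Let $\vG\in\RR^{n\times r}$ consist of the first $r$ coordinates of the $g_j$. If $\sum_ju_j=0$, then
$$\|\vG^\top\diag(u)\vG\|_F\le\Big\|\sum_ju_jX_j\Big\|_F\le\sqrt{C'n}\,\|u\|.$$
We may take $\vV=\vG(\vG^\top\vG)^{-1/2}$, and $\vG^\top\vG\succeq(n/4)\vI$ with probability tending to one. Hence $K(\vV)\le16C'$. The same bound holds for $\vU$ when $r\le\sqrt m$. The $\chi^2$ tail bound also gives $\nu\le C\log(mn)$.

For $\omega_\beta(\vU)$ with $\beta=2\alpha_0$, let $\vG$ now be an $m\times r$ Gaussian matrix. For a fixed set $I$, we have $\|\vG(I,:)\|\le\sqrt{|I|}+\sqrt r+t$ except with probability $e^{-t^2/2}$. There are at most $(e/\beta)^{\beta m}$ sets of size $\lfloor\beta m\rfloor$. A union bound and $\vG^\top\vG\succeq(m/4)\vI$ give, with probability tending to one,
$$\omega_\beta(\vU)\le2\Big(\sqrt\beta+\sqrt{r/m}+2\sqrt{\beta\log(e/\beta)}\Big).$$
Both claims follow when $\alpha_0$ is small enough.
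\end{proof}

\subsection{Robustness of the nuclear norm model}
The next statement shows that the change of shrinkage is needed.

\begin{theorem}\label{thm:limit}
Let $\vL^\star\in\RR^{n\times n}$ have rank $r$ and condition number $\kappa$. Suppose that $p>r$ and $a:=\lfloor\alpha n\rfloor>n\sqrt{\kappa/r}$. Let $\vS^\star$ consist of one $a\times a$ block of ones. Then there is no $\mu\ge0$ for which $(\vL^\star,\vS^\star)$ solves~\eqref{ssy} with $\vD=\vL^\star+\vS^\star$.
\end{theorem}
\begin{proof}
The true pair has objective value $\mu\|\vL^\star\|_*+a^2$. If $\mu<a$, the feasible pair $(\vD,\vzero)$ has value at most $\mu\|\vL^\star\|_*+\mu a$, which is smaller. If $\mu\ge a$, the pair $(\vzero,\vD)$ is better, because
$$\|\vL^\star\|_1\le n\|\vL^\star\|_F\le n\sqrt{\kappa/r}\,\|\vL^\star\|_*<\mu\|\vL^\star\|_*.\qedhere$$
\end{proof}

A product of Gaussian factors with $r\le\sqrt n$ has $\kappa=O(1)$ with high probability. For these matrices, both~\eqref{ssy} with $p>r$ and its convex version fail at $\alpha$ of order $1/\sqrt r$, while Alg.~\ref{alg1} succeeds at $\alpha=\alpha_0$.

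\section{Concluding remarks}\label{sec:end}
Under a fourth-moment condition on the row space and a spread condition on the column space, the fraction of adversarial errors that RPCA can correct does not decrease with the rank. For $p\le\sqrt m$, this robustness increases the cost of a factorization step by logarithmic factors only. We close with three limitations.

\subsection{Larger ranks}
Our constant fraction requires $r=O(\sqrt n)$. A rank-one block of errors adds a sparse vector to the row space. Mao and Wein~\cite{MW} give evidence that a vector of density $\alpha$ in a random subspace of dimension $r$ cannot be found in polynomial time when $\alpha r\gg\sqrt n$. This suggests that the range cannot be enlarged much for square matrices. We do not prove a lower bound here.

\subsection{Dense noise}
Theorem~\ref{thm:main} allows arbitrary noise and gives an error of the order of its Frobenius norm. It does not give the smaller error that may be possible when both the noise and the gross errors are random. Theorem~\ref{thm:sub} covers noiseless data only.

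\subsection{Constants}
The parameters of Alg.~\ref{alg2} were chosen to keep the proof short, and they are too conservative for direct use. It remains to be tested whether larger steps, together with warm starts as in~\cite{SSY}, make the update~\eqref{update} competitive at moderate sizes.

\begin{thebibliography}{99}
\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, \emph{C. R. Math.}, 349 (2011).
\bibitem{AK} S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, \emph{J. ACM}, 63 (2016).
\bibitem{BBHKSZ} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, \emph{STOC}, 2012.
\bibitem{BJK} K. Bhatia, P. Jain and P. Kar, Robust regression via hard thresholding, \emph{NeurIPS}, 2015.
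\bibitem{CCW} H. Cai, J.-F. Cai and K. Wei, Accelerated alternating projections for robust principal component analysis, \emph{J. Mach. Learn. Res.}, 20 (2019).
\bibitem{CHHN} H. Cai, K. Hamm, L. Huang and D. Needell, Robust CUR decomposition: Theory and imaging applications, \emph{SIAM J. Imaging Sci.}, 14 (2021).
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, \emph{J. ACM}, 58 (2011).
\bibitem{CDST} Y. Carmon, J. Duchi, A. Sidford and K. Tian, A rank-1 sketch for matrix multiplicative weights, \emph{COLT}, 2019.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, Rank-sparsity incoherence for matrix decomposition, \emph{SIAM J. Optim.}, 21 (2011).
\bibitem{CDGW} Y. Cheng, I. Diakonikolas, R. Ge and D. Woodruff, Faster algorithms for high-dimensional robust covariance estimation, \emph{COLT}, 2019.
\bibitem{CGJ} Y. Cherapanamjeri, K. Gupta and P. Jain, Nearly optimal robust matrix completion, \emph{ICML}, 2017.
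\bibitem{CHW} K. Clarkson, E. Hazan and D. Woodruff, Sublinear optimization for machine learning, \emph{J. ACM}, 59 (2012).
\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel, SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more, arXiv:2412.21203.
\bibitem{GLPW} M. Ghashami, E. Liberty, J. Phillips and D. Woodruff, Frequent directions: Simple and deterministic matrix sketching, \emph{SIAM J. Comput.}, 45 (2016).
\bibitem{HSSS} S. B. Hopkins, T. Schramm, J. Shi and D. Steurer, Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors, \emph{STOC}, 2016.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, Robust matrix decomposition with sparse corruptions, \emph{IEEE Trans. Inform. Theory}, 57 (2011).
\bibitem{LY} J. Li and G. Ye, Robust Gaussian covariance estimation in nearly-matrix multiplication time, \emph{NeurIPS}, 2020.
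\bibitem{LLSG} R. Liu, Z. Lin, Z. Su and J. Gao, Linear time principal component pursuit and its extensions using $\ell_1$ filtering, \emph{Neurocomputing}, 142 (2014).
\bibitem{MW} C. Mao and A. S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.
\bibitem{NNSAJ} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, Non-convex robust PCA, \emph{NeurIPS}, 2014.
\bibitem{SSY} N. Sha, L. Shi and M. Yan, Fast algorithms for robust principal component analysis with an upper bound on the rank, arXiv:2008.07972.
\bibitem{SXL} Y. Shen, H. Xu and X. Liu, An alternating minimization method for robust principal component analysis, \emph{Optim. Methods Softw.}, 34 (2019).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.}, 12 (2012).
\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis, Fast algorithms for robust PCA via gradient descent, \emph{NeurIPS}, 2016.
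\end{thebibliography}

\end{document}
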